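# Accurate Domain Classifiers Are Suboptimal for Multiple-Source Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discriminative technique for multiple-source adaptation, DMSA, combines source predictors using a domain classifier trained on $m$ unlabeled points. Its known guarantee has an $m^{-1/2}$ estimation term and rests on the accuracy of that classifier. We determine how far it can be improved, and find that accuracy is the obstacle. When the domain probabilities of $p$ sources follow a conditional Maxent model of norm $B$, in arbitrary dimension, the optimal excess loss is $\Theta(\min\{1,pB^2/m\})$. In contrast, DMSA has excess $\Omega(B^2/(mv))$ with *any* classifier of small worst-case squared error $v$. With conditional Maxent, it has excess $\Omega(m^{-2/3})$ for *every* regularization parameter. We also construct a classifier, necessarily inconsistent, with which DMSA attains the rate $1/m$. The results hold for both the squared and the cross-entropy loss.

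## 1. Introduction

A learner often has predictors trained on several domains, but no access to the labels they were trained on. Can it combine them into one predictor that is as good on every mixture of the domains? How much unlabeled data does this take? What should be estimated from that data?

Mansour, Mohri and Rostamizadeh (2008) answered the first question for known distributions. If each predictor has loss at most $\epsilon$ on its own domain, a distribution-weighted combination has loss essentially $\epsilon$ on all mixtures. Cortes, Mohri, Suresh and Zhang (2020) observed that this solution to *multiple-source adaptation* (MSA) depends only on the probability $Q(k|x)$ that a point $x$ comes from source $k$. Their technique, DMSA, estimates $Q$ by conditional Maxent, and its guarantee follows from a bound on the estimation error. This suggests that one should estimate $Q$ as accurately as possible. We show that doing so rules out the optimal rate of adaptation.

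**Main contributions.** We study the *excess*, the amount by which the expected target loss exceeds $\epsilon$. For two sources and a well-specified Maxent model of unit norm, we prove the following worst-case rates.

| Method | Excess |
|---|---|
| DMSA, conditional Maxent with regularization $\mu\asymp m^{-1/2}$ | $\Theta(m^{-1/2})$ |
| DMSA, conditional Maxent with any $\mu$ | $\Omega(m^{-2/3})$ |
| DMSA, any classifier of squared error $v$, for $m^{-1/2}\le v\le c_0$ | $\Omega(1/(mv))$ |
| DMSA, best classifier | $\Theta(1/m)$ |
| Best algorithm | $\Theta(1/m)$ |

The first three lower bounds hold even if the target is known and an oracle tunes the parameter of DMSA after seeing the sample (Section 5). The $1/m$ upper bounds rest on the fact that only the *bias* of the classifier matters once two independent copies are averaged (Section 4). For $\beta$-Hölder log-odds in dimension $d>2\beta$, the optimal excess is $m^{-2\beta/d}$, whereas DMSA with a rate-optimal classifier cannot beat $m^{-2\beta/(2\beta+d)}$.

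**Related work.** Mansour et al. (2009) and Hoffman, Mohri and Zhang (2018) bound the target loss through Rényi divergences between true and estimated densities. Zemer, Mansour and Fine (2026) give a convex method for choosing the weights, with the density estimates taken as given. Mansour et al. (2021) prove lower bounds in terms of the number of labeled target points. We know of no previous matching bounds for the unlabeled source sample.

Low-bias estimates are known to help in estimating statistical functionals. McGrath and Mukherjee (2022) show that undersmoothing can be necessary for wavelet-based estimators. Portier, Truquet and Yamane (2023) show that one nearest neighbor is the best choice for sampling labels under covariate shift. Derumigny and Schmidt-Hieber (2023) prove general bias–variance trade-offs. Theorem 8 is in the same spirit, but it bounds a prediction loss, for all classifiers and after oracle reweighting.

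Several of our tools are borrowed. Absorbing a linear error term into the curvature of the loss is standard in aggregation (Audibert, 2007). The update in Section 3.2 is an auxiliary-variable Gibbs step modeled on the demon of Creutz (1983). Section 3.3 uses a classical invariance of Poisson–Dirichlet weights (Ruelle, 1987; Bolthausen and Sznitman, 1998). The lower bounds start from an Assouad-type hypercube.

## 2. Learning Scenario

We use the scenario of Cortes et al. (2020). The sources $D_1,\dots,D_p$ are distributions on $X\times Y$ with the same conditional law of $y$ given $x$. We use the same symbols for their marginals. For $\lambda$ in the simplex $\Delta$, let $D_\lambda=\sum_k\lambda_kD_k$, and let $D$ be the uniform mixture.

The learner has predictors $h_k$ with expected losses $\mathcal L(D_k,h_k)\le\epsilon$ and pointwise losses in $[0,M]$. It also has a sample $S=((x_i,k_i))_{i\le m}$ drawn i.i.d. from $Q(x,k)=D_k(x)/p$. It sees no label $y$.

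The loss $\ell$ is either the squared loss $(h(x)-y)^2$ or the cross-entropy loss $-\log h(x,y)$. In the second case we take $M\ge1$. At a fixed $(x,y)$, any two predictions $a,b$ of loss at most $M$ satisfy
$$\ell\Big(\frac{a+b}2\Big)\le\frac{\ell(a)+\ell(b)}2-\frac{(\ell(a)-\ell(b))^2}{16M}.\tag{1}$$
Indeed, let $t=|\ell(a)-\ell(b)|$. For the squared loss, the convexity gap is $(a-b)^2/4$, and $t^2\le4M(a-b)^2$. For the cross-entropy loss, the gap is $\log\cosh(t/2)\ge t^2/(8+4t)$.

As in previous work, a technique returns predictors $g_z$ indexed by $z\in\Delta$. It **achieves excess $R$** on a problem if there is a $z$, not depending on the sample, such that
$$\mathbb E\,\mathcal L(D_\lambda,g_z)\le\epsilon+R\qquad\text{for all }\lambda\in\Delta.$$
The expectation is over $S$ and any internal randomness.

Given a known feature map $\Phi:X\times[p]\to\mathbb R^N$ with $\|\Phi\|\le r$, the conditional Maxent model is $\mathsf p_w(k|x)\propto e^{w\cdot\Phi(x,k)}$. Let $\mathcal P_p(B)$ be the class of problems, over all $X$, $N$ and $\Phi$, in which $Q(k|x)=\mathsf p_w(k|x)$ for some $w$ with $r\|w\|\le B$.

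We write $H^2(q,q')=\sum_k(\sqrt{q_k}-\sqrt{q'_k})^2$ for the squared Hellinger distance. It is jointly convex, satisfies the data-processing inequality, and is at most $\mathrm{KL}(q\|q')$.

## 3. Low-Bias MSA Solutions

### 3.1 Previous Discriminative Technique

A *domain classifier* is a possibly randomized rule that maps $S$ to conditional probabilities $\widehat Q(k|x)>0$. DMSA returns
$$\widehat g_z=\sum_k\widehat Q_z(k|x)\,h_k,\qquad \widehat Q_z(k|x)=\frac{z_k\widehat Q(k|x)}{\sum_jz_j\widehat Q(j|x)}.$$
The generative technique is the special case in which $\widehat Q(k|x)$ is proportional to a density estimate for $D_k$.

We define $Q_z$ and $\mathsf p_{w,z}$ by the same reweighting. Thus $Q_z(\cdot|x)$ is the law of $k$ given $x$ when $k\sim z$ and $x\sim D_k$.

Conditional Maxent uses $\widehat Q=\mathsf p_{\widehat w}$, where $\widehat w$ minimizes
$$\mu\|w\|^2-\frac1m\sum_i\log\mathsf p_w(k_i|x_i).$$
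For this choice, Cortes et al. bound the target loss by $\epsilon\,p\,e^{O(r^2/(\mu\sqrt m))}$ times two approximation factors, at any fixed confidence level.

### 3.2 New Low-Bias Technique

Fix $z\in\Delta$ and let $\eta=1/(8r^2)$. For $u\in\mathbb R^N$ and $x\in X$, define a $p\times p$ row-stochastic matrix by
$$T_{u,x}(k,j)\propto z_j\exp\Big(u\cdot\Phi(x,j)-\frac\eta2\|\Phi(x,j)-\Phi(x,k)\|^2\Big).$$
The *low-bias estimator* is computed as follows.

1. Keep each sample point $(x_i,k_i)$ with probability $z_{k_i}$. If $n$ points are kept, let $L=\lfloor\log_2(n+1)\rfloor$ and form consecutive blocks of sizes $1,2,\dots,2^{L-1}$.
2. On each block, start from an independent $u_1\sim\mathcal N(0,\eta I)$. At the $t$-th point $(x_t,k_t)$ of the block, draw $j_t\sim T_{u_t,x_t}(k_t,\cdot)$ and set
$$u_{t+1}=u_t+\eta\big(\Phi(x_t,k_t)-\Phi(x_t,j_t)\big).$$
For the block of size $2^l$, let $T^{(l)}_x=2^{-l}\sum_{t\le2^l}T_{u_t,x}$.
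3. Return the row vector $q(\cdot|x)=z\,T_x^{(0)}\cdots T_x^{(L-1)}$.

Running the estimator independently on two disjoint subsamples of size $\lfloor m/2\rfloor$ gives $q$ and $q'$. Our predictor is
$$\widetilde g_z=\sum_k\frac{q(k|x)+q'(k|x)}2\,h_k.\tag{2}$$
For a given $z$, training takes one pass over the data, evaluation takes polynomial time, and $B$ need not be known.

### 3.3 A Single Classifier for DMSA

Predictor (2) is retrained for each $z$, because reweighting an unbiased estimate generally makes it biased. The next construction avoids retraining and fits DMSA exactly.

Take disjoint subsamples of sizes $\lfloor m/(2i^2)\rfloor$, $i\ge1$. Run the low-bias estimator with uniform $z$ on each of them, obtaining $q_i$, and draw a label $\Lambda_i(x)\sim q_i(\cdot|x)$ independently for each $i$. Let $\Gamma_1<\Gamma_2<\cdots$ be an independent Poisson process of unit rate, and set
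$$\widehat Q(k|x)=\frac{\sum_i\Gamma_i^{-4}\,1[\Lambda_i(x)=k]}{\sum_i\Gamma_i^{-4}}.\tag{3}$$
Almost surely, the series converge. The entries are positive, since $q_i$ is uniform for all large $i$. The first few labels carry a constant share of the weight however large $m$ is, so this classifier does not converge to $Q$.

## 4. Learning Guarantees

### 4.1 General Guarantee

**Lemma 1.** *Fix $(x,y)$, $q\in\Delta$ and $c\in(0,1]$. Let $P^*$ be the law of $(I,J)$, where $I\sim q$, and $J$ is an independent copy of $I$ with probability $c$ and equals $I$ otherwise. Then every law $P$ on $[p]^2$ satisfies*
$$\mathbb E_P\,\ell\Big(\frac{h_I+h_J}2\Big)\le\sum_kq_k\ell(h_k)+\Big(1+\frac{16}c\Big)M\,H^2(P,P^*).$$

*Proof.* Let $a_k=\ell(h_k)/M$, with mean $a$ and variance $V$ under $q$. Put
$$\varphi=\tfrac12(a_I+a_J)-\tfrac1{16}(a_I-a_J)^2-a.$$
By (1), the left side is at most $M(a+\mathbb E_P\varphi)$. Since $\varphi+a$ lies between $a_I$ and $a_J$, we have $|\varphi|\le1$ and $\mathbb E_{P^*}\varphi^2\le2V$. Also $\mathbb E_{P^*}\varphi=-cV/8$.

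Write $P-P^*=2e\sqrt{P^*}+e^2$ with $e=\sqrt P-\sqrt{P^*}$, and let $H=H(P,P^*)$. By Cauchy–Schwarz,
$$\mathbb E_P\varphi\le-cV/8+2H\sqrt{2V}+H^2\le(1+16/c)H^2.\qquad\blacksquare$$

Because the sources share their conditional law, the first term of Lemma 1 with $q=Q_z(\cdot|x)$ integrates to
$$\mathbb E_{D_z}\sum_kQ_z(k|x)\ell(h_k)=\sum_kz_k\mathcal L(D_k,h_k)\le\epsilon.\tag{4}$$

**Proposition 2.** *Let $q,q'$ be i.i.d. random maps from $X$ to $\Delta$ with mean $\bar q$, and let $g=\frac12\sum_k(q+q')(k|x)h_k$. Then, for every $z\in\Delta$,*
$$\mathbb E\,\mathcal L(D_z,g)\le\epsilon+34M\,\mathbb E_{x\sim D_z}H^2\big(\bar q(\cdot|x),Q_z(\cdot|x)\big).$$

*Proof.* Given $q,q'$, draw $I\sim q(\cdot|x)$ and $J\sim q'(\cdot|x)$ independently. Then $g$ is the conditional mean of $(h_I+h_J)/2$, and unconditionally $(I,J)\sim\bar q\otimes\bar q$. Apply Jensen's inequality, Lemma 1 with $c=1$, the bound $H^2(\bar q^{\otimes2},Q_z^{\otimes2})\le2H^2(\bar q,Q_z)$, and (4). $\blacksquare$

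The variance of $q$ does not appear in this bound. To pass from one target to all targets, we use a form of the fixed-point argument of Mansour et al. (2008).

**Lemma 3.** *Suppose that each $F_k(z)=\mathbb E\,\mathcal L(D_k,g_z)$ is continuous on $\Delta$, and that $\mathbb E\,\mathcal L(D_z,g_z)\le\epsilon+R$ for all $z$. Then $(g_z)$ achieves excess $R$.*

*Proof.* Let $\Pi$ be the Euclidean projection onto $\Delta$. By Brouwer's theorem, $z=\Pi(z+F(z))$ for some $z$. This gives $\lambda\cdot F(z)\le z\cdot F(z)\le\epsilon+R$ for all $\lambda\in\Delta$. $\blacksquare$

For the techniques of Section 3, continuity follows from dominated convergence. In the case of (2), condition on $S$ and the Gaussian vectors. Finitely many outcomes remain, and both their probabilities and their outputs are continuous in $z$.

### 4.2 Conditional Maxent

Let $K(\widehat Q)=\mathbb E_{x\sim D}\mathrm{KL}(Q(\cdot|x)\|\widehat Q(\cdot|x))$. For every $z$,
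$$\mathbb E_{x\sim D_z}\mathrm{KL}\big(Q_z(\cdot|x)\|\widehat Q_z(\cdot|x)\big)\le p\,K(\widehat Q).\tag{5}$$
To see this, fix $x$ and let $a=z\cdot Q$ and $b=z\cdot\widehat Q$. Then
$$a\,\mathrm{KL}(Q_z\|\widehat Q_z)+\Big[a\log\frac ab-a+b\Big]=\sum_kz_k\Big[Q(k|x)\log\frac{Q(k|x)}{\widehat Q(k|x)}-Q(k|x)+\widehat Q(k|x)\Big].$$
All brackets are nonnegative, so the right side is at most $\mathrm{KL}(Q\|\widehat Q)$. Since $D_z(x)=p\,a\,D(x)$, (5) follows.

Conditionally on $\widehat Q$, Proposition 2 with $q=q'=\widehat Q_z$ applies. By (5) and Lemma 3, DMSA achieves excess $34Mp\,\mathbb EK(\widehat Q)$.

For a convex $\rho$-Lipschitz loss, the expected risk of the regularized empirical minimizer exceeds the risk of any $w$ by at most $\mu\|w\|^2+2\rho^2/(\mu m)$ (Shalev-Shwartz and Ben-David, 2014, Corollary 13.8). Here $\rho=2r$. On $\mathcal P_p(B)$, the choice $\mu=\sqrt8\,r^2/(B\sqrt m)$ therefore gives
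$$\mathbb EK(\widehat Q)\le6B/\sqrt m,\tag{6}$$
and DMSA achieves excess $O(MpB/\sqrt m)$.

### 4.3 Guarantees for the Low-Bias Solutions

**Proposition 4.** *Run on $m\ge0$ points, the low-bias estimator satisfies, for all $z$ and $w$,*
$$\mathbb E_{x\sim D_z}H^2\big(\mathbb E\,q(\cdot|x),Q_z(\cdot|x)\big)\le32p\,K(\mathsf p_w)+\frac{400\,p\,r^2\|w\|^2}{m+1}.$$

The proof is in Appendix A. Together with Proposition 2 and Lemma 3, it gives the following guarantee, which does not assume that the model is correct.

**Theorem 5.** *For a universal constant $C$, predictor (2) achieves excess*
$$CMp\,\inf_w\Big\{K(\mathsf p_w)+\frac{r^2\|w\|^2}m\Big\}.$$
*On $\mathcal P_p(B)$, this is at most $CMpB^2/m$. For a known target $D_\lambda$, the bound holds with $z=\lambda$.*

The quantity in braces is the *population* Maxent objective at $\mu=r^2/m$, minus the conditional entropy of $Q$. There is no separate estimation term.

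The next theorem, also proved in Appendix A, shows that DMSA itself can reach the rate $1/m$.

**Theorem 6.** *On $\mathcal P_p(B)$, DMSA with classifier (3) achieves excess $C(p,B)\,M/m$, where $C(p,B)$ depends only on $p$ and $B$.*

## 5. Lower Bounds

The results of this section hold for each of the two losses, with $Y=\{\pm1\}$, $M=3$ and $r=1$. In Theorems 7–9, $c$ and $c_0$ are positive universal constants. The proofs are in Appendix B.

### 5.1 Arbitrary Algorithms

**Theorem 7.** *Let $m\ge p\ge2$ and $B>0$. For every algorithm, there is a problem in $\mathcal P_p(B)$ on which its output $g$ satisfies*
$$\mathbb E\,\mathcal L\big(\tfrac12(D_1+D_2),g\big)\ge\epsilon+c\min\{1,pB^2/m\}.$$

The bound remains valid if the algorithm is told the target mixture weights and the parameter $z$ of Theorem 5. Since excess $M$ is trivial, Theorem 5 is optimal jointly in $p$, $B$ and $m$. In particular, the worst-case excess is governed by the per-domain sample size $m/p$, even when all the data are pooled.

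### 5.2 Accurate Domain Classifiers

The *error* of a domain classifier on a problem is $\mathbb E\,\mathbb E_{x\sim D}\|\widehat Q(\cdot|x)-Q(\cdot|x)\|_1^2$.

**Theorem 8.** *Let $B\ge1$ and $B/\sqrt m\le v\le c_0$. If a domain classifier has error at most $v$ throughout $\mathcal P_2(B)$, then on some problem in $\mathcal P_2(B)$,*
$$\mathbb E\,\inf_{z\in\Delta}\mathcal L(D,\widehat g_z)\ge\epsilon+\frac{cB^2}{mv}.$$

By (6) and Pinsker's inequality, conditional Maxent tuned as in Section 4.2 has error at most $12B/\sqrt m$. Its worst-case excess is therefore $\Theta(B/\sqrt m)$. More generally, DMSA cannot achieve excess $O(1/m)$ with any classifier whose worst-case error tends to zero.

For the target $D$, the trade-off is tight up to constants over the whole range of $v$. Average $\lceil1/v\rceil$ low-bias estimators, trained on disjoint equal subsamples with uniform $z$. By Proposition 4, the squared bias is $O(B^2/(mv))=O(v)$. The variance is at most $v$, so the error is $O(v)$. By Proposition 2 and convexity over pairs of copies, the expected loss on $D$ is at most $\epsilon+O(MB^2/(mv))$.

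### 5.3 Conditional Maxent with Any Regularization

Theorem 8 suggests weakening the regularization of Maxent. This is not enough.

**Theorem 9.** *For all sufficiently large $m$ and every $\mu>0$, there is a problem in $\mathcal P_2(1)$ on which DMSA with conditional Maxent satisfies*
$$\mathbb E\,\inf_{z\in\Delta}\mathcal L(D,\widehat g_z)\ge\epsilon+c\,m^{-2/3}.$$

A large $\mu$ shrinks weak signals away. A small $\mu$ leaves noise in the scores, which the softmax turns into a bias that no choice of $z$ removes.

### 5.4 Comparison under Smoothness Assumptions

Let $\mathcal H$ be the class of two-source problems on $[0,1]^d$, with arbitrary marginal $D$, in which $\frac12\log\frac{Q(1|x)}{Q(2|x)}$ lies in the unit ball of the Hölder space $C^\beta$.

**Corollary 10.** *Fix $0<\beta<d/2$. Up to constants depending on $\beta$ and $d$, the optimal excess on $\mathcal H$ is $m^{-2\beta/d}$. If a classifier has error at most $v$ throughout $\mathcal H$, where $m^{-2\beta/(2\beta+d)}\le v\le c(\beta,d)$, then DMSA has worst-case excess $\Omega((mv)^{-2\beta/d})$, even with an oracle choice of $z$.*

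At the classical estimation rate $v=m^{-2\beta/(2\beta+d)}$, this lower bound is of order $v$. The optimal excess is instead the rate of *noiseless* interpolation.

## 6. Conclusion

The optimal rate of multiple-source adaptation is faster than the rate obtained from accurate domain probabilities. DMSA can attain it, but neither with conditional Maxent nor with any uniformly consistent classifier.

Our guarantees hold in expectation for each target, whereas those of Cortes et al. hold with high probability. Like theirs, they assert that a robust $z$ exists and do not address its computation. We leave open high-probability versions, and whether conditional Maxent attains $m^{-2/3}$.

## Appendix A. Proofs of the Upper Bounds

### Proof of Proposition 4

Condition on the number $n$ of kept points. They are i.i.d. with law $z_kD_k(x)$. Let
$$A=\mathbb E_{x\sim D_z}\mathrm{KL}(Q_z\|\mathsf p_{w,z}),\qquad \operatorname{dist}(q,q')^2=\mathbb E_{x\sim D_z}H^2(q,q'),\qquad\pi=\mathcal N(w,\eta I).$$
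The function dist satisfies the triangle inequality, and $A\le pK(\mathsf p_w)$ by (5).

*Invariance.* Fix $x$ and write $\Phi_k=\Phi(x,k)$. Suppose that $(u,k)\sim\pi\otimes\mathsf p_{w,z}(\cdot|x)$, and let $s=u+\eta\Phi_k$. The density of $(s,k)$ is proportional to
$$z_k\,e^{w\cdot\Phi_k-\|s-\eta\Phi_k-w\|^2/(2\eta)}=e^{-\|s-w\|^2/(2\eta)}\,z_k\,e^{s\cdot\Phi_k-\eta\|\Phi_k\|^2/2}.$$
Substituting $s=u+\eta\Phi_k$ shows that $T_{u,x}(k,j)$ is proportional, as a function of $j$, to $z_je^{s\cdot\Phi_j-\eta\|\Phi_j\|^2/2}$. Thus drawing $j$ resamples the label given $s$. The updated pair $(s-\eta\Phi_j,j)$ therefore has law $\pi\otimes\mathsf p_{w,z}(\cdot|x)$ again.

*One block.* Let $\nu_t$ be the law of $u_t$. Given $x_t=x$, the pair $(u_t,k_t)$ has law $\nu_t\otimes Q_z(\cdot|x)$. By invariance and data processing, the conditional law of $(u_{t+1},j_t)$ has divergence at most
$$\mathrm{KL}(\nu_t\|\pi)+\mathrm{KL}\big(Q_z(\cdot|x)\|\mathsf p_{w,z}(\cdot|x)\big)$$
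from $\pi\otimes\mathsf p_{w,z}(\cdot|x)$. The divergence from a product measure is at least the sum of the marginal divergences. Averaging over $x$ and using convexity gives
$$\mathrm{KL}(\nu_{t+1}\|\pi)+\mathbb E_x\mathrm{KL}\big(Q_z\,\mathbb ET_{u_t,x}\,\|\,\mathsf p_{w,z}\big)\le\mathrm{KL}(\nu_t\|\pi)+A.$$
Sum over the block of size $2^l$, and note that $\mathrm{KL}(\nu_1\|\pi)=4r^2\|w\|^2$. With $\bar T_x=\mathbb ET_x^{(l)}$, convexity yields
$$\operatorname{dist}(Q_z\bar T,\mathsf p_{w,z})^2\le A+4r^2\|w\|^22^{-l}.$$
Hence
$$\operatorname{dist}(Q_z\bar T,Q_z)\le2\sqrt A+2r\|w\|2^{-l/2}.\tag{7}$$

*Contraction.* The factors $e^{-\eta\|\Phi_j-\Phi_k\|^2/2}$ lie in $[e^{-1/4},1]$, so $T_{u,x}(k,j)\ge\frac34\mathsf p_{u,z}(j|x)$ for every $k$. Thus $\bar T_x$ is a mixture of two stochastic matrices, one of which has identical rows and weight $3/4$. Joint convexity and data processing give
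$$\operatorname{dist}(q\bar T,q'\bar T)\le\tfrac12\operatorname{dist}(q,q').$$

*All blocks.* The blocks are independent, so the mean of the matrix product is the product of the means. Let $e_l$ be the distance from $Q_z$ to the mean of $zT^{(0)}\cdots T^{(l-1)}$. By (7) and contraction,
$$e_{l+1}\le e_l/2+2\sqrt A+2r\|w\|2^{-l/2}.$$
Hoeffding's lemma gives $\mathrm{KL}(z\|\mathsf p_{w,z})\le r^2\|w\|^2/2$, so $e_0\le\sqrt A+r\|w\|$. Since $7\le10/\sqrt2$, induction gives $e_l\le4\sqrt A+10r\|w\|2^{-l/2}$. As $2^L\ge(n+1)/2$,
$$e_L^2\le32A+400r^2\|w\|^2/(n+1).$$
Finally, $n$ is binomial with parameters $m$ and $1/p$, so $\mathbb E\frac1{n+1}\le\frac p{m+1}$. Averaging over $n$ and using the convexity of $H^2$ completes the proof. $\blacksquare$

### Proof of Theorem 6

Implied constants depend only on $p$ and $B$. Note that $Q(k|x)\ge q_{\min}:=e^{-2B}/p$.

Fix $z$ and $x$, and define $z'\in\Delta$ by $z'_k\propto z_k^4$. The labels $\Lambda_i=\Lambda_i(x)$ are independent, with laws $\bar q_i=\mathbb E\,q_i(\cdot|x)$. Put $H_i^2=H^2(\bar q_i,Q(\cdot|x))$. By Proposition 4,
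$$\mathbb E_{x\sim D}H_i^2=O(i^2/m).\tag{8}$$

The prediction $\widehat g_{z'}$ is the average of the $h_{\Lambda_i}$ with weights proportional to $(z_{\Lambda_i}/\Gamma_i)^4$. Draw two indices independently with these weights, and let $P$ be the unconditional law of their labels $(I,J)$. By Jensen's inequality,
$$\mathbb E\,\ell(\widehat g_{z'})\le\mathbb E_P\,\ell\big((h_I+h_J)/2\big).$$

*The ideal law.* Let $P^*$ be the law of $(I,J)$ when the $\Lambda_i$ are instead i.i.d. from $Q(\cdot|x)$. In that case, the points $\Gamma_i/z_k$ with $\Lambda_i=k$ form independent Poisson processes of rates $z_kQ(k|x)$, one for each $k$ with $z_k>0$. Their union is a homogeneous Poisson process. Its labels are i.i.d. from $Q_z(\cdot|x)$ and independent of the positions.

The normalized weights depend only on these positions, and their law does not depend on the rate. So $P^*$ has the form required by Lemma 1, with $q=Q_z(\cdot|x)$. The constant $c>0$ is universal: it is the probability that the two indices differ.

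*Few labels are needed.* Choose $k^*$ maximizing $z_k$, and generate each index by rejection sampling. Propose $i$ with probability proportional to $\Gamma_i^{-4}$, read $\Lambda_i$, and accept with probability $(z_{\Lambda_i}/z_{k^*})^4$.

Let $\pi_i$ be the probability, in the ideal case, that $\Lambda_i$ is ever read. Let $G$ be the first point $\Gamma_j$ with $\Lambda_j=k^*$. That index is accepted whenever it is proposed, so $\pi_i\le2\,\mathbb E(G/\Gamma_i)^4$. The variable $G$ is exponential with rate at least $q_{\min}$, and $\mathbb E\,\Gamma_i^{-8}=O(i^{-8})$ for $i>8$. Cauchy–Schwarz gives $\pi_i=O(i^{-4})$.

*Comparing the laws.* Let $\Sigma=\sum_i\pi_iH_i^2$. Call $i$ *bad* if $\bar q_i(k)<Q(k|x)/4$ for some $k$. A bad index has $H_i^2\ge q_{\min}/4$. Every other index satisfies
$$\mathrm{KL}(Q(\cdot|x)\|\bar q_i)\le\sum_k\frac{(Q(k|x)-\bar q_i(k))^2}{\bar q_i(k)}\le9H_i^2.$$
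Modify the sampler so that it stops and outputs $\bot$ just before it would read the label of a bad index. Let $P_\bot$ and $P^*_\bot$ be its output laws in the actual and ideal cases.

A union bound gives $P^*_\bot(\bot)\le4\Sigma/q_{\min}$. The chain rule, applied to the successive labels read, gives
$$H^2(P_\bot,P^*_\bot)\le\mathrm{KL}(P^*_\bot\|P_\bot)\le9\Sigma.$$
Consequently $P_\bot(\bot)\le2P^*_\bot(\bot)+18\Sigma$. Moreover, $H^2(P,P_\bot)\le2P_\bot(\bot)$, and likewise for $P^*$. The triangle inequality now gives
$$H^2(P,P^*)=O(\Sigma)=O\Big(\sum_ii^{-4}H_i^2\Big).$$

Apply Lemma 1 and integrate over $D_z\le pD$. By (4) and (8), $\mathbb E\,\mathcal L(D_z,\widehat g_{z'})\le\epsilon+O(M/m)$. Lemma 3, applied to the family $z\mapsto\widehat g_{z'}$, completes the proof. $\blacksquare$

## Appendix B. Proofs of the Lower Bounds

For the cross-entropy loss, a number $g\in[-1,1]$ stands for the prediction $y\mapsto(1+yg)/2$. This identification preserves convex combinations. We write $\kappa_i=1$ if $k_i=1$ and $\kappa_i=-1$ if $k_i=2$.

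### B.1 The hypercube family

Fix an integer $N$ and $0<\theta\le1/4$. Let $\delta=\tanh\theta$, so that $0.97\,\theta\le\delta\le\theta$. Let $D$ be uniform on the points $x=(j,s)\in[N]\times\{\pm1\}$. For $\xi\in\{\pm1\}^N$, set
$$y=f(j,s)=s\xi_j,\qquad D_1=(1+\delta f)D,\qquad D_2=(1-\delta f)D.$$
With $\Phi(x,1)=se_j=-\Phi(x,2)$, we have $Q=\mathsf p_{\theta\xi}$. So the family lies in $\mathcal P_2(\theta\sqrt N)$.

Draw $\xi$ uniformly, and let $Z_j=\sum_{i:j_i=j}\kappa_is_i$. The likelihood of $S$ is proportional to $\prod_je^{\theta\xi_jZ_j}$. Given $S$, the $\xi_j$ are therefore independent, with means $b_j=\tanh(\theta Z_j)$. If $n=m/N$ denotes the expected number of terms in $Z_j$, then
$$\mathbb EZ_j^2\le n+n^2\theta^2,\qquad\mathbb Eb_j^2\le\min\{1,n\theta^2+n^2\theta^4\}\le2n\theta^2.\tag{9}$$

### B.2 Proof of Theorem 7

Let $\ell^*(b)$ be the smallest expected loss on a label of mean $b$. It is attained by predicting $b$. For both losses,
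$$\ell^*(0)-b^2\le\ell^*(b)\le\ell^*(0)-b^2/2.$$

Take $N=\lceil10m/p\rceil$ and $\theta=\min\{1/4,B/\sqrt{N+3}\}$. Add to the hypercube family a point $x_0$ whose label has mean $1/2$, and set $h_k(x_0)=1/2$ for all $k$.

- Sources 1 and 2 put mass $1/2$ on $x_0$ and spread the rest as in B.1. Away from $x_0$, $h_1=\delta$ and $h_2=-\delta$.
- Sources $k\ge3$ put mass $1/2+2\delta^2$ on $x_0$ and spread the rest uniformly. Away from $x_0$, $h_k=0$.

Since $\ell^*(0)-\ell^*(1/2)\ge1/8$, every source has loss at most
$$\epsilon=\tfrac12\ell^*(\tfrac12)+\tfrac12\ell^*(0)-\delta^2/4.$$

To represent $Q$, set $\Phi(x_0,1)=\Phi(x_0,2)=0$. For $k\ge3$, set $\Phi((j,s),k)=e_{N+1}$ and $\Phi(x_0,k)=e_{N+2}$. The two new coordinates of $w$ are $\log((1-4\delta^2)\cosh\theta)$ and $\log(1+4\delta^2)$. Their absolute values are at most $4\theta/3$ and $\theta$, so $\|w\|^2\le(N+3)\theta^2\le B^2$.

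Only points other than $x_0$ that come from sources 1 and 2 carry information about $\xi$. Thus (9) holds with $n=m/(pN)\le1/10$. Given $S$, the label at $(j,s)$ has mean $sb_j$. Averaged over $\xi$, the target loss of any algorithm is therefore at least
$$\tfrac12\ell^*(\tfrac12)+\tfrac12\big(\ell^*(0)-\theta^2/5\big)=\epsilon+\delta^2/4-\theta^2/10\ge\epsilon+\theta^2/10.$$
Some $\xi$ attains at least this average, and $N+3\le14m/p$. This proves the bound.

Changing $\xi$ amounts to permuting $X$ and reflecting feature coordinates. This leaves the expected losses of (2) unchanged. The parameter $z$ of Theorem 5 can thus be chosen independently of $\xi$, and revealing it gives no information. $\blacksquare$

### B.3 Two lemmas on DMSA

For $p=2$, write $U=Q(1|x)-Q(2|x)$ and $\widehat U=\widehat Q(1|x)-\widehat Q(2|x)$. The error of the classifier is $\mathbb E\,\mathbb E_D(\widehat U-U)^2$. With $\tau=z_1-z_2$, the difference between the two DMSA weights is $\psi_\tau(\widehat U)$, where
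$$\psi_\tau(u)=\frac{\tau+u}{1+\tau u}.$$

**Lemma 11.** *Let $f:X\to[-1,1]$ satisfy $\mathbb E_Df=0$. Suppose that, for some $\gamma\in(0,1]$,*
$$\mathbb E\sup_{\tau\in[-1,1]}\mathbb E_D[f\psi_\tau(\widehat U)]\le\mathbb E_D[fU]-\gamma.$$
*Then there are labels and source predictors for which $\mathbb E\inf_z\mathcal L(D,\widehat g_z)\ge\epsilon+\gamma^2/4$.*

*Proof.* Let $\mathbb E[y|x]=f(x)$, $h_1=a$ and $h_2=-a$, where $a=\gamma/2$. Then $\widehat g_z=a\psi_\tau(\widehat U)$. Put $b=\mathbb E_D[fU]$. The mean label is $b$ under $D_1$ and $-b$ under $D_2$, so both sources have the same loss, which we take as $\epsilon$.

For the squared loss, $\epsilon=1-2ab+a^2$ and $\mathcal L(D,g)\ge1-2\mathbb E_D[fg]$. For the cross-entropy loss, the inequalities $t-t^2\le\log(1+t)\le t$ on $[-\frac12,\frac12]$ give $\epsilon\le\log2-ab+a^2$ and $\mathcal L(D,g)\ge\log2-\mathbb E_D[fg]$. In both cases the excess is at least $a\gamma-a^2=\gamma^2/4$. $\blacksquare$

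**Lemma 12.** *In the hypercube family, let $V=\mathbb E\,\mathbb E_D\widehat U^2$, averaged also over $\xi$. Suppose that*
$$V\le\min\Big\{\frac N{625m},\frac{N\theta^2}{5000}\Big\}.$$
*Then $\mathbb E\inf_z\mathcal L(D,\widehat g_z)\ge\epsilon+\theta^2/10$ for some $\xi$ and some source predictors.*

*Proof.* Write $\psi_\tau(u)=\tau+u\,c_\tau(u)$, where $c_\tau(u)=(1-\tau^2)/(1+\tau u)$. This function is monotone on $(-1,1)$ and takes values in $[0,2]$. The constant $\tau$ contributes nothing, because $\mathbb E_Df=0$. Split $f(j,s)=sb_j+s\zeta_j$, where $\zeta_j=\xi_j-b_j$.

For every $\tau$, the first part contributes at most $2\mathbb E_D|b_j\widehat U|$. By Cauchy–Schwarz and (9), the expectation of this is at most
$$3\theta\sqrt{Vm/N}\le0.12\,\theta.$$

For the second part, condition on $S$ and $\widehat U$. The $\zeta_j$ are then independent and centered, with variance at most 1. Fix $s$ and sort the indices $j$ by $\widehat U(j,s)$. For every $\tau$, the numbers $c_\tau(\widehat U(j,s))$ form a monotone sequence in $[0,2]$. Summation by parts gives
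$$\sup_\tau\Big|\sum_j\zeta_j\widehat U(j,s)\,c_\tau(\widehat U(j,s))\Big|\le4\max_l\Big|\sum_{j\le l}\zeta_j\widehat U(j,s)\Big|.$$
By Doob's $L^2$ inequality, the right side has conditional mean at most $8(\sum_j\widehat U(j,s)^2)^{1/2}$. Sum over $s$, divide by $2N$ and apply Jensen's inequality. The second part contributes at most
$$8\sqrt{V/N}\le0.12\,\theta.$$

Since $\mathbb E_D[fU]=\delta\ge0.97\,\theta$, some $\xi$ satisfies the hypothesis of Lemma 11 with $\gamma=0.7\,\theta$. $\blacksquare$

### B.4 Proof of Theorem 8

Take $c_0=1/15000$, $N=\lceil2000mv\rceil$ and $\theta=B/\sqrt N$. Since $v^2\ge B^2/m$, we have $\theta^2\le v/2000$. Hence $V\le2v+2\theta^2\le3v$. Both conditions of Lemma 12 hold, because $N/(625m)\ge3.2v$ and $N\theta^2=B^2\ge1$. The excess is at least $B^2/(10N)$, and $N\le2001mv$. $\blacksquare$

### B.5 Proof of Theorem 9

We use features of the form $\Phi(x,1)=\phi(x)=-\Phi(x,2)$. Then $\widehat U=\tanh(\widehat w\cdot\phi)$, and the optimality condition is
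$$\sum_i\big(\kappa_i-\tanh(\widehat w\cdot\phi(x_i))\big)\phi(x_i)=2m\mu\,\widehat w.\tag{10}$$

**Case 1: $\mu\ge m^{-2/3}$.** Use the hypercube family with $N=\lceil20m^{2/3}\rceil$ and $\theta=N^{-1/2}$. Coordinate $j$ of (10) gives $|\widehat w_j|\le|Z_j|/(2m\mu)$. By (9), $\mathbb EZ_j^2\le2m/N$, so
$$V\le\frac{m^{1/3}}{2N}\le\frac{m^{-1/3}}{40}\le\frac N{625m}.$$
For large $m$, also $V\le1/5000$. Lemma 12 gives excess at least $1/(10N)$.

**Case 2: $\mu<m^{-2/3}$.** Let $\rho\le1/80$ be a positive constant chosen below. Put $N=\lfloor\rho m^{2/3}\rfloor$ and $n=\rho m/N$, so that $m^{1/3}\le n\le2m^{1/3}$ for large $m$.

Under $D$, let $x=(j,s,\sigma)$ have independent coordinates. Here $j\in[N]$ and $s\in\{\pm1\}$ are uniform, and $\sigma$ equals $1,-1,0$ with probabilities $\rho/2,\rho/2,1-\rho$. Set
$$\phi(x)=\tfrac12s(e_0+\sigma e_j),\qquad f(x)=s\sigma^2,\qquad U=sA_*,\qquad D_{1,2}=(1\pm U)D,$$
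where $A_*=\tanh\frac12\in(0.46,0.47)$. Then $Q=\mathsf p_{e_0}$, $\mathbb E_Df=0$ and $\mathbb E_D[fU]=\rho A_*$. The signs $Y_i=\kappa_is_i$ have mean $A_*$ and are independent of the $x_i$.

Write $\widehat w=2\alpha$, and let
$$A=\tanh\alpha_0,\qquad t_j=\tanh\alpha_j,\qquad W=\frac1N\sum_{j=1}^Nt_j^2.$$
Equation (10) becomes
$$\sum_i\big[Y_i-\tanh(\alpha_0+\sigma_i\alpha_{j_i})\big]=8m\mu\,\alpha_0,\tag{11}$$
$$\sum_{i:j_i=j}\sigma_i\big[Y_i-\tanh(\alpha_0+\sigma_i\alpha_j)\big]=8m\mu\,\alpha_j.\tag{12}$$
Let $n_j$, $d_j$ and $Z_j$ now denote the sums of $\sigma_i^2$, $\sigma_i$ and $\sigma_iY_i$ over $\{i:j_i=j\}$.

*Step 1: the coordinates $\alpha_j$ are noisy.* Since $\tanh$ is 1-Lipschitz and $m\mu\le n$, (12) gives
$$|Z_j|-|d_j|\le|Z_j-Ad_j|\le(8n+n_j)|\alpha_j|.$$
By the Lindeberg central limit theorem, $(Z_j,d_j)/\sqrt n$ converges to a centered Gaussian vector with unit variances and correlation $A_*$. Also $n_j/n\to1$ in probability. The limit is nondegenerate and does not depend on $\rho$.

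Hence there is a universal $c_1\in(0,1)$ such that, for large $m$, the event $\{|Z_j|-|d_j|\ge\sqrt n,\ n_j\le2n\}$ has probability at least $c_1$. On this event, $|\alpha_j|\ge1/(10\sqrt n)$. Therefore
$$\mathbb EW\ge c_1/(200n).\tag{13}$$

*Step 2: the coordinate $\alpha_0$ does not compensate.* The addition formula for $\tanh$ gives
$$\tanh(\alpha_0+\sigma\alpha_j)=A+\frac{(1-A^2)\sigma t_j}{1+A\sigma t_j}\ge A+(1-A^2)\sigma t_j-2\sigma^2t_j^2.$$
If $A\ge0$, then (11) implies
$$mA\le\sum_iY_i+\sum_j\big(|d_jt_j|+2n_jt_j^2\big).$$
Now use $|d_jt_j|\le nt_j^2+d_j^2/n$ and $2n_jt_j^2\le3nt_j^2+(n_j-n)^2/n$. With $\bar Y$ the mean of the $Y_i$, we obtain
$$A\le A_*+4\rho W+R,\qquad R=|\bar Y-A_*|+\frac1{mn}\sum_j\big(d_j^2+(n_j-n)^2\big).\tag{14}$$
This holds trivially if $A<0$. Moreover, $\mathbb ER\le m^{-1/2}+2\rho/n$.

*Step 3: no reweighting removes the bias.* Let $G=\rho^{-1}\sup_\tau\mathbb E_D[f\psi_\tau(\widehat U)]$. By continuity we may take $\tau=\tanh a$ with $a\in\mathbb R$. Then $f\psi_\tau(\widehat U)=\sigma^2\tanh(\alpha_0+\sigma\alpha_j+sa)$, so
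$$G=\sup_a\frac1{2N}\sum_j\big[F(\alpha_j+a)+F(\alpha_j-a)\big],$$
where
$$F(u)=\frac{\tanh(\alpha_0+u)+\tanh(\alpha_0-u)}2=\frac{A(1-\tanh^2u)}{1-A^2\tanh^2u}.$$
If $A<0$, then $G\le0$. If $A\ge0$, then $F(u)\le A-A(1-A^2)\tanh^2u$. One of $|\alpha_j\pm a|$ is at least $|\alpha_j|$, so in that case
$$G\le A-\tfrac12A(1-A^2)W.$$

We claim that $G\le A_*-W/20+2R$ always. Recall that $W\le1$ and $4\rho\le1/20$.

- If $A\le1/4$, then $G\le1/4\le A_*-W/20$.
- If $1/4<A\le3/4$, then $G\le A-W/10$, and (14) gives the claim.
- If $A>3/4$, then (14) forces $R\ge W/10$. Thus $G\le A\le A_*+W/20+R$, which gives the claim.

Choose $\rho=c_1/32000$. By (13),
$$\mathbb EG\le A_*-\frac{c_1}{8000n}+\frac2{\sqrt m}.$$
For large $m$, Lemma 11 applies with $\gamma=\Omega(m^{-1/3})$. The threshold on $m$ does not depend on $\mu$. $\blacksquare$

### B.6 Proof of Corollary 10

Constants depend on $\beta$ and $d$.

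*Upper bound.* Choose an integer $J\ge0$ with $2^{Jd}\asymp m$. For each level $0\le l\le J$, each dyadic cube $C$ of side $2^{-l}$ and center $x_C$, and each multi-index $a$ with $|a|<\beta$, include in $\phi$ the feature
$$2^{-(J-l)(d-2\beta)/4}\,\big(2^l(x-x_C)\big)^a\,1_C(x).$$
Set $\Phi(x,1)=\phi(x)=-\Phi(x,2)$. Since $d>2\beta$, we have $r=O(1)$.

Let $P_l$ be the level-$l$ piecewise Taylor approximation of the half log-odds, with $P_{-1}=0$. Its uniform error is $O(2^{-l\beta})$. On each level-$l$ cube, $P_l-P_{l-1}$ therefore has coefficients $O(2^{-l\beta})$ in the monomials $(2^l(x-x_C))^a$. Thus $P_J=w\cdot\phi$ with
$$\|w\|^2=O\Big(\sum_{l\le J}2^{l(d-2\beta)}\,2^{(J-l)(d-2\beta)/2}\Big)=O\big(2^{J(d-2\beta)}\big).$$
Hoeffding's lemma gives $K(\mathsf p_w)=O(2^{-2J\beta})$. Theorem 5 then yields excess $O(Mm^{-2\beta/d})$.

*Lower bounds.* Place the points $(j,s)$ and $x_0$ on a grid in $[0,1]^d$ with spacing of order $N^{-1/d}$. Let $\theta=c'N^{-\beta/d}$ for a small constant $c'\le1/4$. Smooth bumps with disjoint supports interpolate the values $\theta s\xi_j$ at $(j,s)$ and $0$ at $x_0$ within the unit Hölder ball. So the two-source families of B.1 and B.2 lie in $\mathcal H$.

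With $N=5m$, the argument of B.2 gives excess at least $\theta^2/10=\Omega(m^{-2\beta/d})$ for every algorithm.

With $N=\lceil2000mv\rceil$, the lower limit on $v$ gives $\theta^2\le v/2$, so $V\le3v$. Also $N\theta^2\ge c'^2$. Lemma 12 applies when $v\le c'^2/15000$, and gives excess $\Omega((mv)^{-2\beta/d})$. $\blacksquare$

## References

- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.
- E. Bolthausen and A.-S. Sznitman. On Ruelle's probability cascades and an abstract cavity method. *Comm. Math. Phys.*, 1998.
- C. Cortes, M. Mohri, A. T. Suresh and N. Zhang. A discriminative technique for multiple-source adaptation. arXiv:2008.11036, 2020.
- M. Creutz. Microcanonical Monte Carlo simulation. *Phys. Rev. Lett.*, 1983.
- A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Ann. Statist.*, 2023.
- J. Hoffman, M. Mohri and N. Zhang. Algorithms and theory for multiple-source adaptation. *NeurIPS*, 2018.
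- Y. Mansour, M. Mohri and A. Rostamizadeh. Domain adaptation with multiple sources. *NIPS*, 2008.
- Y. Mansour, M. Mohri and A. Rostamizadeh. Multiple source adaptation and the Rényi divergence. *UAI*, 2009.
- Y. Mansour, M. Mohri, J. Ro, A. T. Suresh and K. Wu. A theory of multiple-source adaptation with limited target labeled data. *AISTATS*, 2021.
- S. McGrath and R. Mukherjee. Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857, 2022.
- F. Portier, L. Truquet and I. Yamane. Nearest neighbor sampling for covariate shift adaptation. arXiv:2312.09969, 2023.
- D. Ruelle. A mathematical reformulation of Derrida's REM and GREM. *Comm. Math. Phys.*, 1987.
- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- N. Zemer, Y. Mansour and S. Fine. Convex information-theoretic formulation for source-free multiple-source domain adaptation. arXiv:2612.35825, 2026.
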